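# The price of centrosymmetry: lower bounds for preconditioning symmetrized multilevel block Toeplitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real multilevel Toeplitz matrix $T$ of size $N$ becomes symmetric when its rows are reversed. The circulant, Toeplitz and $\tau$ preconditioners commonly applied to the resulting system are all centrosymmetric. Hon, Li, Sormani, Krause and Serra-Capizzano proved that centrosymmetric preconditioners with a suitable symbol bring all but $o(N)$ eigenvalues close to $\pm1$. We study how far this can be improved by arbitrary centrosymmetric positive definite preconditioners, whatever their cost. The infimum of the preconditioned condition number is the spectral radius of $T^{-\top}T$. For $k$ levels of size $n$, a continuous scalar generating function and uniformly bounded inverses, $O(n^{k-2})$ outliers can always be achieved, and for $k\ge2$ some banded matrices require this many. For bounded generating functions, the estimate $o(N)$ admits no general rate if the preconditioned condition number is to stay bounded. Finally, we give two block tridiagonal examples with $2\times2$ blocks. In the first, every centrosymmetric preconditioner leaves at least $N/2-1$ outliers. In the second, none lowers the condition number, which has order $n^2$. Without centrosymmetry, a block tridiagonal preconditioner solves each of the two in two MINRES steps.

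## 1 Introduction

Preconditioners for Toeplitz systems are usually judged by two properties of the preconditioned spectrum: a bounded condition number and few outliers. For multilevel matrices, neither can always be obtained within the classical matrix algebras. Serra-Capizzano and Tyrtyshnikov [19, 20] showed that circulant-like algebras do not give strong clusters in general, and Noutsos, Serra-Capizzano and Vassalos [16] proved negative results on spectral equivalence. These theorems concern preconditioners diagonalized by a prescribed transform, a family with $N$ parameters.

For a real nonsymmetric Toeplitz matrix $T$, Pestana and Wathen [18] proposed applying the minimal residual method (MINRES) to the symmetric matrix $YT$, where $Y$ is the exchange matrix. Absolute value circulant [18], Toeplitz [17] and $\tau$ preconditioners [14] have been developed for this purpose, and the asymptotic spectrum of $YT$ is described in [7, 15]. Hon, Li, Sormani, Krause and Serra-Capizzano [10] isolated a feature shared by these preconditioners: they commute with $Y$, that is, they are centrosymmetric. Using generalized locally Toeplitz (GLT) theory, they proved that a centrosymmetric positive definite preconditioner with a suitable symbol gives a weak cluster at $\pm1$. They also stated a block version, and discussed the role of centrosymmetry in [10, Remark 3].

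We show that centrosymmetry is itself an obstruction, and we measure it. Our bounds on outliers and condition numbers hold for the whole class of centrosymmetric positive definite matrices, which has about $N^2/4$ parameters. We know of no earlier lower bounds for symmetrized Toeplitz systems at this level of generality.

The starting point is that the eigenvalues of the *cosquare* $T^{-\top}T$ determine the best preconditioned condition number and give both upper and lower bounds on outliers (Theorem 1 and Lemma 2). For $k$ levels of size $n$, their analysis gives the following results.

| Generating function | Outliers under centrosymmetric preconditioning |
|---|---|
| Scalar and continuous, with uniformly bounded $T^{-1}$ | $O(n^{k-2})$ is attainable, and this is sharp for $k\ge2$ (Theorems 3 and 4) |
| Scalar and bounded, with uniformly bounded $T^{-1}$ | $o(N)$ has no general rate if the preconditioned condition number stays bounded (Theorem 5) |
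| A $2\times2$ trigonometric polynomial of degree one, $k=1$ | $N/2-1$ can be unavoidable (Example 2) |

Thus, in the first class, a strong cluster is always available exactly when $k\le2$. We also construct banded matrices with condition number of order $n^2$ that centrosymmetric preconditioning improves by at most a constant factor (Example 1), or not at all (Example 3). For block symbols, we characterize when a centrosymmetric GLT preconditioner can give a weak cluster (Theorem 6).

The invariance of the spectrum of the cosquare under congruence is classical [12]. DePrima and Johnson [4] related the cosquare to congruence with a unitary matrix. In a basis of eigenvectors of $Y$, a centrosymmetric matrix is block diagonal with two blocks, so Theorem 1 is also an indefinite counterpart of the optimal scaling theorem of Eisenstat, Lewis and Schultz [6]. Its proof uses the norm minimization idea of Kempf and Ness [13].

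Section 2 collects the tools. Section 3 reduces the problem to the cosquare. Sections 4 and 5 treat scalar and matrix-valued generating functions, and Section 6 contains the explicit examples.

## 2 Preliminaries on spectral tools

### 2.1 Notation

Throughout, $\mathbf n=(n,\dots,n)\in\mathbb N^k$, the block size is $m$, and $N=mn^k$. We write $\|\cdot\|$, $\kappa(\cdot)$ and $\rho(\cdot)$ for the spectral norm, condition number and spectral radius. Singular values $\sigma_j$ are listed in decreasing order. In one variable, $z=e^{\mathrm i\theta}$.

For $f\in L^1([-\pi,\pi]^k,\mathbb C^{m\times m})$, let
$$
T_{\mathbf n}(f)=[\hat f_{\mathbf i-\mathbf j}]_{\mathbf i,\mathbf j=\mathbf 1}^{\mathbf n},\qquad
\hat f_{\mathbf j}=\frac1{(2\pi)^k}\int f(\boldsymbol\theta)e^{-\mathrm i\langle\mathbf j,\boldsymbol\theta\rangle}\,d\boldsymbol\theta .
$$
Continuity always refers to the periodic extension. The generating function of the coefficient matrix $T=T_{\mathbf n}(f)$ always has real symmetric Fourier coefficients, so that $f(-\boldsymbol\theta)=\overline{f(\boldsymbol\theta)}=f(\boldsymbol\theta)^*$. Put $Y=Y_{n^k}\otimes I_m$, where $Y_{n^k}$ is the exchange matrix. Then $YTY=T^\top=T_{\mathbf n}(f^*)$, and $H=YT$ is symmetric.

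A *preconditioner* is a real symmetric positive definite matrix $P$. It is *centrosymmetric* if $PY=YP$. Multilevel block $\tau$ matrices commute with $Y$, as do real symmetric multilevel Toeplitz and circulant matrices with $m=1$. The property is preserved by sums, products, inverses and positive square roots.

### 2.2 Outliers and clustering

The matrix $P^{-1}H$ is similar to the symmetric matrix $M=P^{-1/2}HP^{-1/2}$. Let $\mu_1\ge\dots\ge\mu_N$ be the moduli of its eigenvalues. For $0<\varepsilon<1$, define
$$
K(P)=\frac{\mu_1}{\mu_N},\qquad
\omega_\varepsilon(P)=\#\{j:|\mu_j-1|>\varepsilon\},\qquad
R_\varepsilon=\frac{1+\varepsilon}{1-\varepsilon}.
$$
Thus $K(P)$ is the preconditioned condition number, and $\omega_\varepsilon(P)$ counts the outliers. A sequence $\{P_n\}_n$ gives a *strong cluster* at $\pm1$ if $\omega_\varepsilon(P_n)=O(1)$ for every $\varepsilon$. It gives a *weak cluster* if $\omega_\varepsilon(P_n)=o(N)$ for every $\varepsilon$.

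We use the following inequalities [11, Section 3.3], with eigenvalues ordered by decreasing modulus:
$$
\prod_{j\le r}|\lambda_j(AB)|\le\prod_{j\le r}\sigma_j(A)\sigma_j(B),\qquad
\sigma_{i+j+1}(AB)\le\sigma_{i+1}(A)\sigma_{j+1}(B). \tag{1}
$$

### 2.3 Toeplitz matrices and operators

A matrix sequence is *stable* if its members are eventually invertible, with uniformly bounded inverses. Recall that $\|T_{\mathbf n}(f)\|\le\|f\|_\infty$, and that $T_{\mathbf n}(f)$ is positive definite if $f$ is positive definite a.e. We need two further classical facts about scalar functions of one variable [3, 8].

**T1.** For continuous $g$, the semi-infinite Toeplitz operator generated by $g$ is invertible if and only if $g$ has no zeros and has winding number zero. In that case $\{T_j(g)\}_j$ is stable.

**T2.** On the algebra $H^\infty$ of bounded analytic functions in the unit disk, the map $g\mapsto T_j(g)$ is multiplicative and takes lower triangular values.

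### 2.4 GLT sequences

We use these properties of multilevel block GLT sequences [1].

- The sequence $\{T_{\mathbf n}(f)\}_n$ has symbol $f$. A sequence has symbol $0$ exactly when its singular values are weakly clustered at $0$.
- Symbols respect sums, products, adjoints and continuous functions of Hermitian matrices. They respect inverses when the symbol is invertible a.e.
- The singular values of a GLT sequence are asymptotically distributed as those of its symbol.

A sequence of *GLT preconditioners* means a sequence of preconditioners with a GLT symbol $p(\mathbf x,\boldsymbol\theta)$ that is positive definite a.e.

## 3 Spectral properties of centrosymmetrically preconditioned matrices

Let $T$ be nonsingular. Put $C=T^{-\top}T$, and let $\gamma_1\ge\dots\ge\gamma_N$ be the moduli of its eigenvalues. These eigenvalues are the roots of $\det(T-\lambda T^\top)$. Since $YCY=C^{-1}$, we have $\gamma_{N+1-j}=1/\gamma_j$.

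If $P$ is centrosymmetric, then $YM=P^{-1/2}TP^{-1/2}$. Consequently,
$$
(YM^{-1}Y)\,M=P^{1/2}CP^{-1/2}. \tag{2}
$$

**Theorem 1.** *Let $T$ be real and nonsingular, with $YT$ symmetric.*

*(a) Every centrosymmetric preconditioner satisfies*
$$
\prod_{j\le r}\frac{\mu_j}{\mu_{N+1-j}}\ge\prod_{j\le r}\gamma_j,\qquad r=1,\dots,N .
$$

*(b) For every $\delta>0$, some centrosymmetric preconditioner satisfies $|\mu_j-\sqrt{\gamma_j}|\le\delta$ for all $j$.*

*In particular, the infimum of $K(P)$ over centrosymmetric preconditioners is $\rho(T^{-\top}T)$.*

*Proof.* Part (a) follows from (1) and (2).

For (b), consider the matrices $X^\top HX$, where $X$ is real, invertible and commutes with $Y$. Let $\mathcal O$ be their closure within the nonsingular symmetric matrices. The set $\mathcal O$ is invariant under the same congruences. For $A=X^\top HX$ we have $YA^{-1}YA=X^{-1}CX$. By continuity, $YA^{-1}YA$ has the characteristic polynomial of $C$ for every $A\in\mathcal O$.

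The function $\Phi(A)=\operatorname{tr}(A^2+A^{-2})$ has compact sublevel sets. It therefore attains its minimum on $\mathcal O$, say at $A$. Put $D=A^2-A^{-2}$. For every symmetric $Z$ commuting with $Y$,
$$
0=\frac{d}{dt}\Big|_{t=0}\Phi(e^{tZ}Ae^{tZ})=4\operatorname{tr}(ZD).
$$
The choice $Z=D+YDY$ gives $\operatorname{tr}Z^2=2\operatorname{tr}(ZD)=0$, so $YDY=-D$. The map $x\mapsto x^2-x^{-2}$ is a bijection from $(0,\infty)$ onto $\mathbb R$. Applying its inverse yields
$$
Y|A|Y=|A|^{-1},\qquad |A|=(A^2)^{1/2}.
$$

Write $A=S|A|$, where $S$ is symmetric, orthogonal and commutes with $|A|$. Then $YSY$ commutes with $Y|A|Y$, hence also with $|A|$, and
$$
YA^{-1}YA=(YSY)|A|\,S|A|=(YSYS)\,A^2 .
$$
The factor $YSYS$ is orthogonal and commutes with $A^2$. The eigenvalues of $A^2$ are therefore $\gamma_1,\dots,\gamma_N$.

Choose $X$ with $\|X^\top HX-A\|\le\delta$ and set $P=(XX^\top)^{-1}$. This preconditioner is centrosymmetric, and $P^{-1}H$ is similar to $X^\top HX$. This proves (b). The last assertion follows from (a) with $r=1$, from (b), and from $\gamma_N=1/\gamma_1$. ∎

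**Lemma 2.** *In the setting of Theorem 1, let $R>R_\varepsilon$ and let $P$ be a centrosymmetric preconditioner.*

*(a) If $C$ has an eigenvalue of modulus at least $R$ and geometric multiplicity $d$, then $\omega_\varepsilon(P)\ge d$.*

*(b) If $\gamma_d\ge R$, then $\omega_\varepsilon(P)\log K(P)\ge d\log(R/R_\varepsilon)$.*

*Proof.* Write $\omega=\omega_\varepsilon(P)=i+j$, where $i$ of the numbers $\mu_l$ lie below $1-\varepsilon$ and $j$ lie above $1+\varepsilon$.

(a) The matrix in (2) multiplies lengths by at least $R$ on a subspace of dimension $d$. Its $d$-th singular value is thus at least $R$. If $\omega<d$, then (1) bounds this singular value by $\sigma_{i+1}(M^{-1})\sigma_{j+1}(M)\le R_\varepsilon$, a contradiction.

(b) Each ratio $\mu_l/\mu_{N+1-l}$ is at most $K(P)$, and it is at most $R_\varepsilon$ when $l>\omega$. Theorem 1(a) gives $R^d\le K(P)^\omega R_\varepsilon^d$. ∎

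**Remark 1.** Suppose that $T+T^\top$ is positive definite. If $Tx=\lambda T^\top x$ with $x\ne0$, then $x^*Tx=\lambda\,\overline{x^*Tx}\ne0$, so $|\lambda|=1$. Centrosymmetry then imposes no obstruction. This covers the Riemann–Liouville matrices of [10] and every scalar $f$ with $\operatorname{Re}f>0$ a.e.

## 4 Spectral analysis and lower bounds for scalar generating functions

In this section $m=1$.

### 4.1 Continuous generating functions

We begin with the upper bound. Its proof assembles an approximate inverse from half-space operators, as in the local theory of multidimensional Toeplitz operators [3, Chapter 8].

**Theorem 3.** *Let $f$ be continuous, with real Fourier coefficients, and let $\{T_{\mathbf n}(f)\}_n$ be stable. There are centrosymmetric preconditioners $P_n$ such that, as $n\to\infty$,*
$$
K(P_n)=O(1),\qquad \omega_\varepsilon(P_n)=O(n^{k-2})\quad\text{for every }\varepsilon .
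$$
*In particular, for $k=1$ there are eventually no outliers, and for $k=2$ the cluster is strong.*

*Proof.* Take $P_n$ from Theorem 1(b) with $\delta=1/n$. Since $\gamma_1\le\kappa(T)=O(1)$, we have $K(P_n)=O(1)$. By the reciprocal symmetry of the $\gamma_j$, it remains to show that for each $r\in(0,1)$ the polynomial $\det(T-\lambda T^\top)$ has $O(n^{k-2})$ roots in $|\lambda|\le r$.

*Step 1: half-space operators.* The cube $\Lambda=\{1,\dots,n\}^k$ is the intersection of $2k$ coordinate half-spaces $S_1,\dots,S_{2k}$ of $\mathbb Z^k$. Let $A_s(\lambda)$ be the Toeplitz operator on $\ell^2(S_s)$ generated by $f-\lambda\bar f$. Up to translation, it does not depend on $n$.

Every finite subset of $S_s$ lies in arbitrarily large cubes contained in $S_s$. By stability, $A_s(0)$ and its adjoint are bounded below, so $A_s(0)$ is invertible.

The Fourier transform in the $k-1$ tangential variables turns $A_s(\lambda)$ into multiplication by a norm-continuous family of semi-infinite Toeplitz operators. By T1, $A_s(\lambda)$ is invertible exactly when $f-\lambda\bar f$ has no zeros and has winding number zero in the normal variable. For $|\lambda|<1$, the function $f-\lambda\bar f=f\,(1-\lambda\bar f/f)$ inherits both properties from $f$. Hence $A_s(\lambda)^{-1}$ is analytic in the unit disk.

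*Step 2: banded approximate inverses.* The norm limits of band operators on $\ell^2(S_s)$ form a $C^*$-algebra. It contains $A_s(\lambda)$, hence also $A_s(\lambda)^{-1}$ and its Taylor coefficients. Fix $r'\in(r,1)$. Truncating the Taylor series and approximating its coefficients gives operator polynomials $Q_s(\lambda)$ such that
$$
\|A_s(\lambda)Q_s(\lambda)-I\|\le\frac1{4k},\qquad |\lambda|\le r' ,
$$
and whose $(\mathbf i,\mathbf j)$ entries vanish for $\|\mathbf i-\mathbf j\|_\infty>w$. The integer $w$ is independent of $n$.

Let $\Lambda_0$ consist of the points $\mathbf j\in\Lambda$ whose box $\mathbf j+\{-w,\dots,w\}^k$ meets the complements of at least two of the half-spaces. For $n\ge2w$,
$$
q:=\#\Lambda_0\le\binom k2(2w)^2n^{k-2}.
$$
Partition the other points into sets $\Lambda_1,\dots,\Lambda_{2k}$, so that the box of each point of $\Lambda_s$ lies in every $S_{s'}$ with $s'\ne s$. Let $\Pi_s$ be the coordinate projection onto $\Lambda_s$. For $s\ge1$, the range of $Q_s(\lambda)\Pi_s$ lies in $\ell^2(\Lambda)$. The matrix
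$$
W(\lambda)=T^{-1}\Pi_0+\sum_{s=1}^{2k}Q_s(\lambda)\Pi_s
$$
therefore satisfies
$$
(T-\lambda T^\top)W(\lambda)=I+E(\lambda)-\lambda T^\top T^{-1}\Pi_0 .
$$
Here $E(\lambda)$ is the compression to $\ell^2(\Lambda)$ of $\sum_{s\ge1}(A_s(\lambda)Q_s(\lambda)-I)\Pi_s$. It is a polynomial, and $\|E(\lambda)\|\le1/2$ for $|\lambda|\le r'$.

*Step 3: counting roots.* The function
$$
\Delta(\lambda)=\frac{\det(T-\lambda T^\top)\det W(\lambda)}{\det(I+E(\lambda))}
=\det\!\big(I-\lambda(I+E(\lambda))^{-1}T^\top T^{-1}\Pi_0\big)
$$
is analytic on $|\lambda|\le r'$, and $\Delta(0)=1$. Since $\Pi_0$ has rank $q$, we have $|\Delta(\lambda)|\le(1+2\kappa(T))^q$ there. By Jensen's formula, $\Delta$ has at most
$$
\frac{q\log(1+2\kappa(T))}{\log(r'/r)}=O(n^{k-2})
$$
zeros in $|\lambda|\le r$. They include the roots of $\det(T-\lambda T^\top)$ in that disk, with multiplicity. ∎

Both lower bounds of this section use the cosquare of a $2\times2$ triangular matrix,
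$$
G(a)=\begin{bmatrix}1&0\\a&1\end{bmatrix}^{-\top}\begin{bmatrix}1&0\\a&1\end{bmatrix}
=\begin{bmatrix}1-a^2&-a\\a&1\end{bmatrix},\qquad a\in\mathbb R. \tag{3}
$$
It has determinant $1$ and trace $2-a^2$. Its eigenvalues are unimodular for $|a|\le2$, and are negative and distinct for $|a|>2$.

To show that Theorem 3 is sharp, we take functions of a single linear form. Douglas and Howe [5] used symbols of this kind for quarter-plane operators.

**Theorem 4.** *Let $k\ge2$ and $n\ge4$, and put $d_n=k(k-1)(n-3)^{k-2}$.*

*(a) The function*
$$
f(\boldsymbol\theta)=\big(1+\tfrac12e^{\mathrm i(\theta_1+\dots+\theta_k)}\big)^5
$$
*generates a stable sequence, and every centrosymmetric preconditioner satisfies $\omega_{1/2}(P)\ge d_n$.*

*(b) For every $\varphi\in(\pi/2,\pi)$, there are $\varepsilon>0$ and a nowhere vanishing trigonometric polynomial $f$, with real coefficients and $|\arg f|<\varphi$, such that $\{T_{\mathbf n}(f)\}_n$ is stable and every centrosymmetric preconditioner satisfies $\omega_\varepsilon(P)\ge d_n$.*

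*(c) The function in (a) has an $L^\infty$ neighborhood, independent of $n$, with the following property. For every generating function in it with real Fourier coefficients, every centrosymmetric preconditioner satisfies $\omega_{1/2}(P)\log K(P)\ge d_n\log(7/6)$.*

*Proof.* Let $g(z)=1+az+\cdots$ be a real polynomial without zeros in $|z|\le1$, and let $f=g(e^{\mathrm i(\theta_1+\dots+\theta_k)})$. Group the points of $\Lambda$ into lines of direction $(1,\dots,1)$. Then $T_{\mathbf n}(f)$ becomes a direct sum, with one block $T_j(g)$ for each line of $j$ points. By T2, $T_j(g)^{-1}=T_j(1/g)$, so the sequence is stable.

There are $(n-j+1)^k-(n-j)^k$ lines with at least $j$ points. The number with exactly two points is thus
$$
(n-1)^k-2(n-2)^k+(n-3)^k\ge d_n .
$$
Each of them contributes a direct summand $G(a)$ to $C$.

(a) Here $a=5/2$, and $G(a)$ has eigenvalues $-4$ and $-1/4$. Since $R_{1/2}=3$, Lemma 2(a) applies.

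(b) Choose $1<\beta<2\varphi/\pi$ and $1/\beta<t<1$. Let $g$ be a Taylor polynomial of $((1+tz)/(1-tz))^\beta$. If its degree is large, then $g\ne0$ and $|\arg g|<\varphi$ on the closed disk. Since $a=2\beta t>2$, Lemma 2(a) applies for small $\varepsilon$.

(c) Let $g=(1+z/2)^5$. By T1, $\{T_j(g-\lambda\bar g)\}_j$ is stable for each $|\lambda|<1$. Stability persists, with uniform constants, under small changes of $\lambda$. By compactness, there is $J$ such that the inverses are uniformly bounded for $j\ge J$ and $|\lambda|\le1/3$.

Choose $r\in(1/4,2/7)$ so that the circle $|\lambda|=r$ avoids the finitely many roots of $\det T_j(g-\lambda\bar g)$ with $j<J$. Then $T_{\mathbf n}(f-\lambda\bar f)^{-1}$ is bounded on this circle and at $\lambda=0$, uniformly in $n$.

Invertibility at these points persists along the segment from $f$ to any sufficiently close function. By the argument principle, the number of roots inside the circle is constant along the segment, and it is at least $d_n$. Hence $\gamma_{d_n}\ge7/2$, and Lemma 2(b) applies. ∎

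By Remark 1, the angle $\pi/2$ in (b) cannot be lowered.

### 4.2 Bounded generating functions

Without continuity, the estimate $o(N)$ of [10] is the best possible at bounded condition number.

**Theorem 5.** *Let $k\ge1$ and let $\eta_n\to0$ be positive numbers. There is $f\in L^\infty$, with real Fourier coefficients, $e^{-4}\le|f|\le e^4$ a.e. and $\|T_{\mathbf n}(f)^{\pm1}\|\le e^4$ for all $n$, with the following property. For infinitely many $n$, every centrosymmetric preconditioner satisfies*
$$
\omega_{1/2}(P)\log K(P)\ge\eta_nN .
$$

*Proof.* It suffices to treat $k=1$. A function of $\theta_1$ alone gives a direct sum of copies of the one-level matrix, and the argument below uses only the proportion of large eigenvalues of $C$.

We construct $f$ as an exponential. Call a real polynomial $h$ *admissible* if $h(1)=0$ and $\|h\|_\infty<4$ on the unit circle.

**Claim.** For every admissible $h$, there are a real even trigonometric polynomial $\chi$ and a number $c>0$ such that, for all large $d$:

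- the function $h_d=h+\chi z^d$ is an admissible polynomial;
- at least a proportion $c$ of the eigenvalues of the cosquare $C_d$ of $T_{2d}(e^{h_d})$ have modulus greater than $4$.

To prove the claim, take $L\ge1$ with $|h(e^{\mathrm i\theta})|\le L|\theta|$. Choose an even integer $\ell\ge2$ such that
$$
\frac{6^\ell}{16\pi\ell L}-1>4^\ell+1, \tag{4}
$$
and put $\delta=1/(2\ell L)$. On $[-\delta,\delta]$ we have $|h|\le1/4$ and $\cos(2\ell\operatorname{Im}h)\ge1/2$.

By uniform approximation of a continuous even function, choose $\chi$ vanishing at $\theta=0$ and satisfying
$$
|\chi|\le\tfrac72\ \text{ everywhere},\qquad
\chi\ge3\ \text{ for }\tfrac\delta4\le|\theta|\le\tfrac{3\delta}4,\qquad
|\chi|<\min\{2,\,4-\|h\|_\infty\}\ \text{ for }\delta\le|\theta|\le\pi .
$$
Then $|h|+|\chi|<4$, so $h_d$ is admissible when $d$ exceeds the degree of $\chi$.

Let $A=T_{2d}(h_d)$. By T2, $T_{2d}(e^{h_d})=e^A$. Thus $C_d=e^{-A^\top}e^A$ and $\|C_d\|\le e^8$. Write $\operatorname{circ}_d(g)$ for the circulant obtained by wrapping the Fourier coefficients of $g$ modulo $d$. The matrix
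$$
A'=\begin{bmatrix}\operatorname{circ}_d(h)&0\\ \operatorname{circ}_d(\chi)&\operatorname{circ}_d(h)\end{bmatrix}
$$
has bounded norm and differs from $A$ in a bounded number of entries as $d\to\infty$. In the trace norm,
$$
\|e^A-e^{A'}\|_{\rm tr}\le e^{\max(\|A\|,\|A'\|)}\|A-A'\|_{\rm tr}=O(1),
$$
and the same holds for $-A^\top$ and $-A'^\top$. Telescoping gives
$$
\operatorname{tr}C_d^\ell=\operatorname{tr}\big(e^{-A'^\top}e^{A'}\big)^\ell+O(1).
$$

The discrete Fourier transform reduces $A'$ to the blocks $\left[\begin{smallmatrix}h&0\\\chi&h\end{smallmatrix}\right]$, evaluated at the points $2\pi j/d$. By (3), it reduces $e^{-A'^\top}e^{A'}$ to the blocks $e^{2\mathrm i\operatorname{Im}h}G(\chi)$. Taking real parts, we obtain
$$
\lim_{d\to\infty}\frac{\operatorname{tr}C_d^\ell}{2d}
=\frac1{4\pi}\int_{-\pi}^{\pi}\cos(2\ell\operatorname{Im}h)\,\operatorname{tr}G(\chi)^\ell\,d\theta .
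$$

Where $|\chi|\le2$, the integrand is at least $-2$. Where $|\chi|>2$, we have $|\theta|<\delta$, and the integrand is positive because $\ell$ is even. On a set of measure $\delta$ we have $\chi\ge3$, hence $\rho(G(\chi))\ge6$, and the integrand is at least $6^\ell/2$. The limit is therefore at least $\delta6^\ell/(8\pi)-1$, which exceeds $4^\ell+1$ by (4).

Let $c_d$ be the proportion of eigenvalues of $C_d$ of modulus greater than $4$. For large $d$,
$$
4^\ell+1\le\frac{\operatorname{tr}C_d^\ell}{2d}\le4^\ell+c_de^{8\ell}.
$$
This proves the claim with $c=e^{-8\ell}$.

Now apply the claim repeatedly, starting from $h=0$. At each stage, choose the size $n=2d$ so large that $\eta_n\le c\log(4/3)$ and that every power of $z$ in $\chi z^d$ exceeds all sizes chosen earlier. The Toeplitz matrices of the earlier stages are then unchanged.

The Taylor coefficients stabilize, and Montel's theorem gives a limit $h\in H^\infty$ with real coefficients and $\|h\|_\infty\le4$. Put $f=e^h$. The norm bounds follow from T2. At each chosen size, Lemma 2(b) with $R=4$ and $\varepsilon=1/2$ gives the asserted inequality. ∎

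**Remark 2.** For this $f$, the centrosymmetric preconditioners $T_{\mathbf n}(|f|)$ satisfy $K\le e^{16}$ and give a weak cluster by [10, Section 3]. So $o(N)$ is attained. Applying Theorem 5 to $\sqrt{\eta_n}$ shows that no bound $O(\eta_nN)$ can hold for all such $f$ with $K(P_n)$ bounded.

## 5 The block setting

For matrix-valued $f$, even a weak cluster may be impossible. The deciding quantity is the pointwise cosquare $c=f^{-*}f$.

The *worst-case residual* after $d$ steps is the largest relative residual of preconditioned MINRES over all initial residuals, measured in the $P^{-1}$ norm and in exact arithmetic. By [9], it equals
$$
\min_{\deg q\le d,\ q(0)=1}\ \max_{\lambda\in\operatorname{spec}M}|q(\lambda)|. \tag{5}
$$

**Theorem 6.** *Let $f\in L^1([-\pi,\pi]^k,\mathbb C^{m\times m})$ have real symmetric Fourier coefficients and be invertible a.e.*

*(a) Every sequence of GLT preconditioners with symbol $|f|=(f^*f)^{1/2}$ gives a weak cluster at $\pm1$. Centrosymmetry is not required.*

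*(b) Centrosymmetric GLT preconditioners giving a weak cluster at $\pm1$ exist if and only if $c(\boldsymbol\theta)$ is similar to a unitary matrix for a.e. $\boldsymbol\theta$.*

*(c) Suppose that the matrices $T_{\mathbf n}(f)$ are nonsingular and that $\operatorname{ess\,sup}\rho(c)=\infty$. For every sequence of centrosymmetric GLT preconditioners and every fixed $d$, the worst-case residual after $d$ steps tends to $1$ as $n\to\infty$.*

*Proof.* (a) The sequence $P_n-T_{\mathbf n}(|f|)$ has symbol $0$, and this is preserved under conjugation by $Y$. Hence $YP_nY$ has symbol $|f|(-\boldsymbol\theta)=(ff^*)^{1/2}(\boldsymbol\theta)$. It follows that
$$
M^2=P_n^{-1/2}T^\top(YP_nY)^{-1}TP_n^{-1/2}
$$
has symbol $|f|^{-1/2}f^*(ff^*)^{-1/2}f\,|f|^{-1/2}=I_m$.

(b) Let $P_n$ be centrosymmetric with symbol $p$. The $\mu_j$ are the singular values of $YM=P_n^{-1/2}TP_n^{-1/2}$, which has symbol $b=p^{-1/2}fp^{-1/2}$. A weak cluster thus holds exactly when $b$ is unitary a.e. Necessity follows from
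$$
b^{-*}b=p^{1/2}c\,p^{-1/2}. \tag{6}
$$

For sufficiency, we find a real, even, positive definite $p(\boldsymbol\theta)$ with $f^*p^{-1}f=p$. At a fixed $\boldsymbol\theta$, put $\psi(x)=f^*x^{-1}f$, so that $\psi(\psi(x))=c^*xc$. Since $c$ is similar to a unitary matrix, the limit
$$
p_0=\lim_{L\to\infty}\frac1L\sum_{l=0}^{L-1}(c^l)^*c^l
$$
exists, is positive definite, and is fixed by $\psi\circ\psi$.

The matrix geometric mean $\#$ is symmetric in its arguments and commutes with inversion and congruence [2, Chapter 4]. Therefore $p_1=p_0\,\#\,\psi(p_0)$ is fixed by $\psi$. Conjugating and inverting the identity $\psi(p_1)=p_1$, and using $\bar f=f^*$, shows that $\bar p_1$ is fixed too. Hence $p=p_1\,\#\,\bar p_1$ is a real fixed point.

This construction is measurable in $\boldsymbol\theta$. Use it for $\theta_1>0$ and extend $p$ evenly. The equation $f^*p^{-1}f=p$ persists because $f(-\boldsymbol\theta)=\overline{f(\boldsymbol\theta)}$.

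Finally, $v=(I_m+p)^{-1}$ is real and even, with $0<v<I_m$ a.e. The matrices $P_n=T_{\mathbf n}(v)^{-1}-I$ are then centrosymmetric preconditioners with symbol $p$, and the corresponding $b$ is unitary.

(c) By (6), $\kappa(b)\ge\rho(c)$ is essentially unbounded. The support of the limiting distribution of the $\mu_j$ therefore contains distinct positive numbers $t_1,t_2,\dots$ tending to $0$ or to $\infty$.

Suppose that (5) is at most $\zeta<1$ along a subsequence, with minimizing polynomials $q_n$. After a diagonal extraction, for each $i$ some eigenvalue of $M$ converges to a point $s_i\in\{t_i,-t_i\}$. Interpolation at $d+1$ of these eigenvalues bounds the coefficients of $q_n$. A limit polynomial $q$ satisfies $q(0)=1$ and $|q(s_i)|\le\zeta$ for all $i$.

If $s_i\to0$, this contradicts continuity. If $|s_i|\to\infty$, then $q$ is constant, which is again a contradiction. ∎

**Remark 3.** Part (a) is elementary, and for $m=1$ it is close to [15, Theorem 3.3]. It shows that the obstruction in (b) comes from centrosymmetry alone.

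The block theorem in [10, Section 3.1] assumes that $P_n^{-1}T_{\mathbf n}(f)$ has a unitary symbol, which forces $p=(ff^*)^{1/2}$. Commutation with $Y$ makes $p$ even, and so $ff^*=f^*f$. With centrosymmetry understood as here, that theorem therefore applies only to normal $f$. Part (b) gives the exact range in which centrosymmetric GLT preconditioners can achieve its clustering conclusion.

## 6 Explicit examples

**Example 1.** Let $k=3$, $m=1$, $u=9/10$, and
$$
g(z)=uz^{-1}+\frac12+\frac{z}{4u}+\frac{3z^2}{4u^2},\qquad
f(\boldsymbol\theta)=g\big(e^{\mathrm i(\theta_1+\theta_2)}\big)+s(2-2\cos\theta_3).
$$
*For every sufficiently small fixed $s>0$, the function $f$ has no zeros and its winding numbers vanish. The condition number $\kappa(T)$ has exact order $n^2$, and every centrosymmetric preconditioner satisfies $K(P)\ge c_0\kappa(T)$, with $c_0>0$ independent of $n$ and $P$.*

*Proof.* We have
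$$
g(z)=(1+uz^{-1})\Big(1-\frac z{2u}+\frac{3z^2}{4u^2}\Big).
$$
Both roots of the quadratic have squared modulus $4u^2/3>1$. Thus $g$ has no zeros on the unit circle and has winding number zero. The same follows for $f$ when $s$ is small.

The Hessenberg determinants $D_j=\det T_j(g)$ start with $D_0=1$, $D_1=1/2$, $D_2=0$, and satisfy
$$
D_j=\tfrac12D_{j-1}-\tfrac14D_{j-2}+\tfrac34D_{j-3},\qquad j\ge3 .
$$
Hence $D_3=5/8$. Substituting the recurrence into itself gives $D_j=\frac58D_{j-3}+\frac38D_{j-4}$ for $j\ge4$. By induction, $D_j>0$ for every $j\ne2$. Together with T1, this gives $\sup_{j\ne2}\|T_j(g)^{-1}\|<\infty$.

Split the first two levels into diagonal lines, and apply the sine transform in the third. Then $T$ is orthogonally similar to a direct sum of the blocks $T_j(g)+t_lI$, where
$$
t_l=4s\sin^2\frac{l\pi}{2(n+1)},\qquad 1\le j,l\le n .
$$
For small $s$, the blocks with $j\ne2$ have uniformly bounded inverses. The blocks with $j=2$ have determinant $t_l(1+t_l)$. So $\kappa(T)$ has order $n^2$.

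The cosquare of $T_2(g)+t_1I$ has trace
$$
2-\frac{(u-1/(4u))^2}{t_1(1+t_1)},
$$
whose modulus has order $n^2$. The conclusion follows from Theorem 1. ∎

The other two examples have $k=1$ and $m=2$. They belong to the family
$$
f(\theta)=\begin{bmatrix}1-\beta\cos\theta&\mathrm it\sin\theta\\ \mathrm it\sin\theta&-1-\beta\cos\theta\end{bmatrix}=\Sigma\,a(\theta),\qquad \Sigma=\operatorname{diag}(1,-1).
$$
The Fourier coefficients of $f$ are real symmetric. The function $a=\Sigma f$ is Hermitian, with trace $2$ and determinant $1-\beta^2\cos^2\theta-t^2\sin^2\theta$. For the parameters below it is positive definite a.e. Moreover,
$$
T=(I_n\otimes\Sigma)\,T_n(a),\qquad T^\top=(I_n\otimes\Sigma)\,T_n(\bar a). \tag{7}
$$
Hence $T$ is nonsingular and $H^2=T^\top T=T_n(a)^2$. The block tridiagonal preconditioner $T_n(a)$ is therefore equal to $|H|$. It can be applied in $O(n)$ operations and gives only the eigenvalues $\pm1$, so MINRES terminates in at most two steps. It is not centrosymmetric.

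**Example 2.** *Let $\beta=1$ and $0<\varepsilon<t<1$. Every centrosymmetric preconditioner satisfies*
$$
\omega_\varepsilon(P)\ge N/2-1 .
$$

*Proof.* Put $\lambda=(1+t)/(1-t)>R_\varepsilon$ and $y=(1-z,\,1+z)^\top$. Since $t(1+\lambda)=\lambda-1$,
$$
a-\lambda\bar a=(1-\lambda)\begin{bmatrix}1-\cos\theta&-\mathrm i\sin\theta\\ \mathrm i\sin\theta&1+\cos\theta\end{bmatrix}=\frac{1-\lambda}{2}\,yy^* .
$$
The quadratic form of $T_n(yy^*)$ is the mean of $|y^*x|^2$ on the unit circle, where $x$ is a vector polynomial of degree less than $n$. The functions $y^*x$ lie in the span of $z^{-1},1,\dots,z^{n-1}$, so $T_n(yy^*)$ has rank at most $n+1$.

By (7), the kernel of $T-\lambda T^\top$ has dimension at least $n-1=N/2-1$. Lemma 2(a) completes the proof. ∎

**Example 3.** *Let $\beta=0$ and $t=1$. Every centrosymmetric preconditioner satisfies*
$$
K(P)\ge K(I)=\kappa(T)=\cot^2\frac{\pi}{2(n+1)} .
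$$
*Moreover, for every sequence of centrosymmetric GLT preconditioners, the worst-case number of MINRES steps needed to reach any fixed relative tolerance in $(0,1)$ tends to infinity.*

*Proof.* We have $T_n(a)=I+F$ and $T_n(\bar a)=I-F$, where
$$
F=T_n(\mathrm i\sin\theta)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}
$$
is symmetric with eigenvalues $\pm\cos(j\pi/(n+1))$, $j=1,\dots,n$. By (7), $C=(I-F)^{-1}(I+F)$. Therefore
$$
\rho(C)=\frac{1+\cos(\pi/(n+1))}{1-\cos(\pi/(n+1))}=\kappa(I+F)=\kappa(T),
$$
and Theorem 1 gives the first assertion. The pointwise cosquare $c=\bar a^{-1}a$ has eigenvalues $(1\pm\sin\theta)/(1\mp\sin\theta)$, so Theorem 6(c) gives the second. ∎

## 7 Conclusions

Centrosymmetry limits preconditioning independently of any matrix algebra or cost constraint. For stable sequences with continuous scalar generating functions and $k\ge2$, the optimal number of outliers has worst-case order $n^{k-2}$. For bounded generating functions, the weak cluster of [10] admits no general rate at bounded condition number. For matrix-valued generating functions, centrosymmetry can rule out a weak cluster, or any reduction of the condition number, in problems that a banded preconditioner without this symmetry solves in two steps.

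The results have three limitations. The preconditioners of Theorems 1 and 3 are only shown to exist, and no fast implementation is claimed. Bounds on outliers and condition numbers do not by themselves bound iteration counts from below, and our only such bound, Theorem 6(c), assumes GLT preconditioners. Finally, we do not know whether the factor $\log K(P)$ can be removed from Theorem 5 by another choice of $f$.
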